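\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\DeclareMathOperator{\clm}{clm}
\DeclareMathOperator{\Lipusc}{Lipusc}
\DeclareMathOperator{\extr}{extr}
\DeclareMathOperator{\expo}{expo}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\bd}{bd}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dist}{\mathrm{d}}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{exa}{Example}
\newenvironment{dem}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{Lipschitz upper semicontinuity of finite and semi-infinite linear inequality systems under structured perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Camacho, C\'anovas, Gfrerer and Parra computed the Lipschitz upper semicontinuity modulus of a finite linear inequality system whose coefficients are all perturbed in a particular maximum norm. When the feasible set is bounded, it is the largest calmness modulus at a vertex. We compute the modulus for an arbitrary index set, a possibly unbounded feasible set, and perturbations measured by the gauge of any compact convex set containing the origin. It equals the supremum of the calmness moduli and is given by a max--min formula in the nominal data. We need one qualification condition. It cannot be dropped, but it is automatic for the maximum norm, and for finite systems with an arbitrary norm or with independently perturbed rows. From the formula we obtain a criterion for the modulus to be finite on an unbounded polyhedron, a characterization of the row norms for which the vertex formula is true, and a version of that formula, with exposed points, for all semi-infinite systems.

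\bigskip
\noindent\textbf{Key words.} Lipschitz upper semicontinuity, calmness modulus, structured perturbations, semi-infinite systems, feasible set mapping.

\medskip
\noindent\textbf{Mathematics Subject Classification:} 90C31, 49J53, 90C34, 90C05.
\end{abstract}

\section{Introduction}

We consider linear inequality systems of the form
\begin{equation}\label{eq system}
\sigma(p):=\{(\bar a_t+e_t)'x\le \bar b_t+f_t,\ t\in T\},
\end{equation}
where $x\in\R^n$, the prime denotes transposition, and $T$ is any nonempty set. The nominal coefficients $(\bar a_t,\bar b_t)\in\R^{n+1}$ are fixed and $p=(e_t,f_t)_{t\in T}$ is the perturbation. The \emph{feasible set mapping} $\F$ assigns to $p$ the solution set of $\sigma(p)$. We always assume that $P:=\F(0)$ is nonempty.

The admissible perturbations are described by a set $U\subset(\R^{n+1})^T$ which is convex, contains $0$ and is compact in the product topology. The size of $p$ is
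\[
|p|:=\inf\{\delta>0\mid p\in\delta U\},
\]
and $\F$ is restricted to those $p$ with $|p|<+\infty$. Thus $U$ says which coefficients move, how they are linked, and how they are measured. If $\|\cdot\|$ is the (arbitrary) norm of $\R^n$ and $\|\cdot\|_*$ is its dual, the usual model of \emph{full perturbations} corresponds to
\[
U_0:=\{p\mid \|e_t\|_*\le1,\ |f_t|\le1\text{ for all }t\in T\}.
\]
Other choices give right-hand side (RHS) perturbations, other matrix norms, relative errors, or systems in which zero entries and sign constraints are exact. Our goal is to compute the \emph{Lipschitz upper semicontinuity modulus} $\Lipusc\F(0)$, which is the best rate in the upper Lipschitz estimate of Robinson \cite{Rob81}.

The starting point is the paper of Camacho, C\'anovas, Gfrerer and Parra \cite{CCGP}, where $T$ is finite and $U=U_0$. Its main theorem says that, for bounded $P$, the modulus is the maximum of the calmness moduli $\clm\F(0,z)$ over the vertices $z$ of $P$. These were computed in \cite{CLPT14}. For unbounded $P$ the modulus is infinite unless $n=1$ or $P=\R^n$.

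The equality between the modulus and the supremum of all calmness moduli is known in two further settings. Camacho, C\'anovas and Parra \cite[Theorem 4]{CCP} proved it for mappings with convex graph, which covers RHS perturbations, and reduced the supremum to extreme points for locally polyhedral systems. More recently, Camacho \cite[Theorem 1]{Cam26} proved it for outer semicontinuous, locally compact mappings, and applied it to semi-infinite systems with compact index set and bounded feasible set. Local compactness forces $P$ to be bounded, and that theorem neither evaluates the calmness moduli nor locates their supremum. For convex graphs, dual formulas for calmness moduli and reductions to generalized extreme points are due to Zheng and Ng \cite{ZN07}; see also \cite{LMY18}. Once the left-hand side is perturbed, the graph of $\F$ is in general not convex.

Our main result, Theorem \ref{theo main}, requires neither a convex graph nor a bounded feasible set. For finite $T$ it reads
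\begin{equation}\label{eq intro}
\begin{split}
\Lipusc\F(0)&=\sup_{z\in P}\clm\F(0,z)\\
&=\sup_{\|u\|_*=1}\ \sup_{z\in P(u)}\ \inf_{\lambda\in\Lambda(u)}\ \max_{p\in U}\ \sum_{t\in T}\lambda_t(f_t-e_t'z),
\end{split}
\end{equation}
where $P(u)$ and $\Lambda(u)$ are the primal and dual optimal sets of the problem of maximizing $u'x$ subject to $\sigma(0)$. For infinite $T$, approximate dual solutions replace the exact ones. The theorem also gives every calmness modulus, and an error bound on an explicit ball of perturbations. Its only hypothesis, condition (Q) below, holds for \emph{every} nominal system if $U=U_0$. It also holds for every finite system if $|\cdot|$ is any norm on all the coefficients, or if the rows are perturbed independently. We then prove three further results.
\begin{itemize}
\item For finite systems with independent and symmetric row perturbations, the modulus is finite exactly when $P$ is already defined by those constraints whose perturbation is bounded on the face where they are active (Theorem \ref{theo finite}).
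\item The vertex formula of \cite{CCGP} holds for a class of sets $U$ which includes the unit balls of the Frobenius norm and of all operator norms (Theorem \ref{theo ordered}). Among maxima of row norms, with $n\ge2$ and at least $n+3$ rows, it fails everywhere outside this class (Theorem \ref{theo converse}).
\item For $U=U_0$, the results of \cite{CCGP} extend to arbitrary $T$ with no regularity assumption, and exposed points take the place of vertices (Theorem \ref{theo exposed}).
\end{itemize}

The max--min expression in \eqref{eq intro} is modelled on the marginal value formula of Mills \cite{Mills} and Williams \cite{Williams}; see Hlad\'ik \cite{Hladik} for a related worst-case derivative with interval data. Those works concern the optimal value for a single objective. Here the estimate must be uniform in $u$ and in $z$, while both optimal sets may be unbounded and the dual one may be empty.

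Section 2 fixes the notation and the tools. Section 3 proves the general formula and then the three results above. Section 4 contains examples which delimit them, and some open questions.

\section{Preliminaries}

We write $\conv X$ and $\bd X$ for the convex hull and the boundary of a set $X$. If $X$ is closed and convex, $\extr X$, $\expo X$ and $0^+X$ are its set of extreme points, its set of exposed points and its recession cone. For nonnegative quantities we put $\sup\emptyset:=0$ and $\inf\emptyset:=+\infty$. Since $U$ is compact and convex and contains $0$, we have $|p|\le\delta$ if and only if $p\in\delta U$.

The modulus $\Lipusc\F(0)$ is the infimum of the constants $\kappa\ge0$ for which there is $\delta>0$ such that
\begin{equation}\label{eq def}
\dist(x,P)\le\kappa|p|\quad\text{whenever }|p|\le\delta\text{ and }x\in\F(p).
\end{equation}
The \emph{calmness modulus} $\clm\F(0,z)$ at $z\in P$ is defined in the same way, with $x$ also confined to some neighborhood of $z$. It follows from the definitions that $\clm\F(0,\cdot)$ is upper semicontinuous on $P$ and bounded above by $\Lipusc\F(0)$. The result to be extended is the following one. It is not used in our proofs.

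\begin{theo}\label{theo source}
\emph{\cite[Proposition 2 and Theorem 5]{CCGP}} Let $T$ be finite and $U=U_0$. If $P$ is bounded, then
\[
\Lipusc\F(0)=\max_{z\in\extr P}\clm\F(0,z).
\]
If $P$ is unbounded, $P\ne\R^n$ and $n\ge2$, then $\Lipusc\F(0)=+\infty$.
\end{theo}

A \emph{multiplier} is a function $\lambda:T\to\R_+$ whose support, $\supp\lambda$, is finite. We write $\|\lambda\|_1:=\sum_t\lambda_t$ and $\bar a(\lambda):=\sum_t\lambda_t\bar a_t$, and define $\bar b(\lambda)$, $e(\lambda)$ and $f(\lambda)$ likewise. For $x\in\R^n$ put
\begin{gather*}
s(\lambda,x):=\bar b(\lambda)-\bar a(\lambda)'x,\\
\rho(\lambda,x):=\max_{p\in U}\big(f(\lambda)-e(\lambda)'x\big),\qquad
\ell(\lambda):=\max_{p\in U}\|e(\lambda)\|_*.
\end{gather*}
Here $s$ is the slack of the aggregated constraint, which is nonnegative on $P$, and $\rho$ is the largest amount by which a unit perturbation relaxes that constraint at $x$. The function $\rho$ is nonnegative, sublinear in $\lambda$ and convex in $x$, and
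\begin{equation}\label{eq lip}
|\rho(\lambda,x)-\rho(\lambda,z)|\le\ell(\lambda)\|x-z\|.
\end{equation}
When $\lambda$ is the unit mass at $t$ we write $\rho_t(x)$ and $\ell_t$.

For $u\in\R^n$ let $v(u):=\sup_{x\in P}u'x$ and $P(u):=\{z\in P\mid u'z=v(u)\}$. If $P(u)\ne\emptyset$ and $\varepsilon\ge0$, let
\[
\Lambda_\varepsilon(u):=\{\lambda\mid\|\bar a(\lambda)-u\|_*\le\varepsilon,\ \bar b(\lambda)\le v(u)+\varepsilon\},\qquad\Lambda(u):=\Lambda_0(u).
\]
Our formulas use the following quantities, which depend only on the nominal system and on $U$:
\begin{align*}
\theta(u,z)&:=\sup_{\varepsilon>0}\ \inf_{\lambda\in\Lambda_\varepsilon(u)}\rho(\lambda,z),&&z\in P(u),\\
\varphi(z)&:=\sup\{\theta(u,z)\mid\|u\|_*=1,\ z\in P(u)\},&&z\in P,\\
\Phi&:=\sup_{z\in P}\varphi(z).
\end{align*}

We shall use Hoffman's lemma \cite{Hof52}: the distance from a point to the solution set of a consistent finite linear system is at most a constant times its largest constraint violation, and the constant does not depend on the right-hand side.

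Suppose for a moment that $T$ is finite, and let $T(z):=\{t\mid\bar a_t'z=\bar b_t\}$. By linear programming duality, for any $z\in P(u)$,
\begin{equation}\label{eq Lambda}
\Lambda(u)=\{\lambda\mid\bar a(\lambda)=u,\ \supp\lambda\subset T(z)\}\ne\emptyset.
\end{equation}
By Hoffman's lemma, all points of $\Lambda_\varepsilon(u)$ are within $O(\varepsilon)$ of $\Lambda(u)$. Since $\rho(\cdot,z)$ is Lipschitz continuous, this gives
\begin{equation}\label{eq theta finite}
\theta(u,z)=\inf_{\lambda\in\Lambda(u)}\rho(\lambda,z)\qquad(T\text{ finite}).
\end{equation}

We return to arbitrary $T$. The next lemma is a special case of a theorem of Fan \cite{Fan57}.

\begin{lem}\label{lem Fan}
Let $K$ be a nonempty compact convex subset of a locally convex space, and consider a family of continuous affine functions on $K$. If each convex combination of finitely many of them is nonpositive at some point of $K$, then all of them are nonpositive at a common point of $K$.
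\end{lem}

\begin{dem}
By compactness it suffices to treat $k$ functions, with $k$ finite. They map $K$ onto a compact convex subset of $\R^k$. If this set missed $-\R^k_+$, strict separation would give a convex combination which is positive on $K$.
\end{dem}

As a consequence we get a feasibility test of Oettli--Prager type \cite{OP64}. For $U=U_0$ it is the distance formula of \cite[Lemma 1]{CLPT14}.

\begin{lem}\label{lem feas}
Let $x\in\R^n$ and $\delta>0$. There is $p$ with $|p|\le\delta$ and $x\in\F(p)$ if and only if
\[
-s(\lambda,x)\le\delta\rho(\lambda,x)\quad\text{for every multiplier }\lambda.
\]
\end{lem}

\begin{dem}
Put $\psi_t(p):=(\bar a_t+e_t)'x-\bar b_t-f_t$. The minimum of $\sum_t\lambda_t\psi_t$ on $\delta U$ is $-s(\lambda,x)-\delta\rho(\lambda,x)$. Necessity follows at once, and sufficiency follows from Lemma \ref{lem Fan}.
\end{dem}

\section{Lipschitz upper semicontinuity of the feasible set mapping under structured perturbations}

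To compare $\rho(\lambda,x)$ with $\rho(\lambda,z)$ through \eqref{eq lip}, we must control $\ell(\lambda)$ for the multipliers that matter. The following condition does this.

\begin{itemize}
\item[(Q)] There is $C>0$ such that for every multiplier $\lambda$ one can find a multiplier $\mu$ with
\begin{gather}
\bar a(\mu)=\bar a(\lambda),\qquad\bar b(\mu)\le\bar b(\lambda),\qquad\rho(\mu,\cdot)\le\rho(\lambda,\cdot),\label{eq Q1}\\
\ell(\mu)\le C\big(\|\bar a(\mu)\|_*+s(\mu,z)+\rho(\mu,z)\big)\quad\text{for all }z\in P.\label{eq Q2}
\end{gather}
\end{itemize}

We say that $U$ has \emph{independent rows} if an element of $U$ remains in $U$ when any one of its rows $(e_t,f_t)$ is replaced by zero.

\begin{prop}\label{prop Q}
Condition \emph{(Q)} holds in each of the following cases.
\begin{itemize}
\item[(a)] There is $C>0$ such that $(0,e_t'y)_{t\in T}\in CU$ whenever $(e_t,f_t)_{t\in T}\in U$ and $\|y\|\le1$.
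\item[(b)] $T$ is finite and $U$ has independent rows.
\item[(c)] The system $\{\bar a_t'x\le\bar b_t-\eta\ell_t,\ t\in T\}$ is consistent for some $\eta>0$, and $T$ is finite or $P$ is bounded.
\end{itemize}
\end{prop}

\begin{dem}
(a) For $p\in U$ and $\|y\|\le1$ we have $e(\lambda)'y\le C\rho(\lambda,z)$. Hence $\ell(\lambda)\le C\rho(\lambda,z)$, and we take $\mu=\lambda$.

(b) Replacing by zero the rows which contribute negatively, we see that
\begin{equation}\label{eq monotone}
\rho(\lambda,x)=\max_{p\in U}\sum_t\lambda_t\max\{f_t-e_t'x,0\}.
\end{equation}
So $\rho$ is nondecreasing in each $\lambda_t$. Let $\mu$ minimize $\|\mu\|_1$ subject to $0\le\mu\le\lambda$ and $\bar a(\mu)=\bar a(\lambda)$. For $z\in P$ we have $\bar b(\lambda)-\bar b(\mu)=s(\lambda-\mu,z)\ge0$, so \eqref{eq Q1} holds. Moreover $0\notin\conv\{\bar a_t\mid t\in\supp\mu\}$, since otherwise a small multiple of the corresponding weights could be subtracted from $\mu$. There are finitely many possible supports, so $\|\mu\|_1\le H\|\bar a(\mu)\|_*$ with $H$ independent of $\lambda$. Now \eqref{eq Q2} follows from $\ell(\mu)\le\|\mu\|_1\max_t\ell_t$.

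(c) There is $R$ such that each $z\in P$ is within distance $R$ of a solution $\hat z$ of the tightened system. This is clear for bounded $P$, and follows from Hoffman's lemma for finite $T$. Then
\[
\eta\ell(\lambda)\le\eta\sum_t\lambda_t\ell_t\le s(\lambda,\hat z)\le s(\lambda,z)+R\|\bar a(\lambda)\|_*,
\]
and we take $\mu=\lambda$.
\end{dem}

\begin{rem}\label{rem scope}
\upshape Cases (a) and (b) impose nothing on the nominal coefficients.

Case (a) covers $U_0$ and RHS perturbations for any $T$, and every norm on $(\R^{n+1})^T$ for finite $T$. It also covers conic systems $b-Ax\in K$, with $K\subset\R^m$ a closed convex cone and with any norm on the pairs $(A,b)$. Indeed, let $T$ be the dual cone of $K$ and let $U$ be the image of the unit ball under $(E,f)\mapsto(E't,f't)_{t\in T}$. Then $|p|$ is the least norm of a pair producing $p$, so the moduli of $\F$ are those of the conic system. In particular, linear matrix inequalities are included.

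Case (b) covers perturbations of any prescribed set of entries, measured in a weighted $\ell_q$ norm, and hence relative errors. By (c), a finite system with a Slater point satisfies (Q) for every $U$.
\end{rem}

The next two propositions give the upper and the lower estimate. The first one starts, as the proof of \cite[Theorem 4]{CCGP} does, by projecting onto $P$.

\begin{prop}\label{prop upper}
Assume \emph{(Q)}. Let $x\in\F(p)$, let $z$ be a nearest point to $x$ in $P$, and suppose that $\varphi(z)\le\kappa<+\infty$. Then
\[
\big(1-C(1+\kappa)|p|\big)\,\dist(x,P)\le\kappa|p|.
\]
\end{prop}

\begin{dem}
We may assume that $d:=\dist(x,P)>0$. Separating $P$ from the open ball with center $x$ and radius $d$, we find $u$ with $\|u\|_*=1$, $z\in P(u)$ and $u'(x-z)=d$. Since $\theta(u,z)\le\kappa$, there are $\mu^k\in\Lambda_{1/k}(u)$ with $\rho(\mu^k,z)\le\kappa+1/k$. The replacement \eqref{eq Q1} preserves these two properties, so we may assume that each $\mu^k$ satisfies \eqref{eq Q2}.

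We have $\bar a(\mu^k)\to u$ and $0\le s(\mu^k,z)\le(1+\|z\|)/k$. Therefore $\limsup_k\ell(\mu^k)\le C(1+\kappa)$. By Lemma \ref{lem feas} and \eqref{eq lip},
\[
\bar a(\mu^k)'(x-z)-s(\mu^k,z)=-s(\mu^k,x)\le|p|\big(\rho(\mu^k,z)+\ell(\mu^k)d\big).
\]
Letting $k\to\infty$ gives $d\le|p|(\kappa+C(1+\kappa)d)$.
\end{dem}

\begin{prop}\label{prop lower}
Assume \emph{(Q)}. Then $\clm\F(0,z)\ge\varphi(z)$ for every $z\in P$.
\end{prop}

\begin{dem}
Let $\|u\|_*=1$, $z\in P(u)$ and $0<\alpha<\theta(u,z)$. It suffices to show that $\clm\F(0,z)\ge\alpha$.

\emph{Step 1: a direction for the system linearized at $z$.} The set
\[
K:=\{(\bar a(\lambda),r)\in\R^{n+1}\mid\lambda\text{ a multiplier},\ \rho(\lambda,z)\le\alpha,\ r\ge s(\lambda,z)\}
\]
is convex and contains $\{0\}\times\R_+$. Its closure does not contain $(u,0)$. Otherwise there would be $\lambda^k$ with $\rho(\lambda^k,z)\le\alpha$, $\bar a(\lambda^k)\to u$ and $s(\lambda^k,z)\to0$. Then $\bar b(\lambda^k)\to u'z=v(u)$, which would give $\theta(u,z)\le\alpha$.

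By strict separation and scaling there are $h\in\R^n$ and $\tau\ge0$ such that $u'h>\alpha$ and $w'h-\tau r\le\alpha$ for all $(w,r)\in K$. Given any $\lambda$, apply this to the multiplier $\alpha\lambda/(\rho(\lambda,z)+\eta)$ and let $\eta\downarrow0$. We obtain
\begin{equation}\label{eq linearized}
\bar a(\lambda)'h-\tau s(\lambda,z)\le\rho(\lambda,z)\quad\text{for every multiplier }\lambda.
\end{equation}

\emph{Step 2: correction of the direction.} Fix $0<\varepsilon<\alpha$ and let $B$ be the closed ball with center $h$ and radius $\varepsilon$. Take any $\delta>0$ such that
\begin{equation}\label{eq small}
\delta(\tau+\varepsilon)\le1,\qquad(1+\varepsilon)C\delta(\|h\|+\varepsilon)\le\varepsilon.
\end{equation}
For $w,y\in B$ define
\begin{gather*}
\psi(\lambda,w,y):=\bar a(\lambda)'w-(\tau+\varepsilon)s(\lambda,z)-(1+\varepsilon)\rho(\lambda,z+\delta y),\\
\Gamma(y):=\{w\in B\mid\psi(\lambda,w,y)\le0\text{ for every multiplier }\lambda\}.
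\end{gather*}
We claim that $\Gamma(y)\ne\emptyset$. Given $\lambda$, take $\mu$ as in (Q). By \eqref{eq Q1}, $\psi(\lambda,w,y)\le\psi(\mu,w,y)$. Hence
\begin{align*}
\min_{w\in B}\psi(\lambda,w,y)
&\le\bar a(\mu)'h-\varepsilon\|\bar a(\mu)\|_*-(\tau+\varepsilon)s(\mu,z)-(1+\varepsilon)\rho(\mu,z+\delta y)\\
&\le-\varepsilon\big(\|\bar a(\mu)\|_*+s(\mu,z)+\rho(\mu,z)\big)+(1+\varepsilon)\delta\|y\|\ell(\mu)\\
&\le0.
\end{align*}
The second inequality uses \eqref{eq linearized} and \eqref{eq lip}, and the third uses \eqref{eq Q2} and \eqref{eq small}. Since $\psi$ is concave in $\lambda$, any convex combination of the affine functions $\psi(\lambda,\cdot,y)$ lies below another function of the same family. So Lemma \ref{lem Fan} proves the claim.

The mapping $\Gamma:B\rightrightarrows B$ has nonempty convex values and a closed graph. By Kakutani's fixed point theorem there is $y\in B$ with $y\in\Gamma(y)$.

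\emph{Step 3: the perturbed system.} Put $x:=z+\delta y$. For every $\lambda$, by \eqref{eq small} and $s(\lambda,z)\ge0$,
\begin{align*}
-s(\lambda,x)=\delta\bar a(\lambda)'y-s(\lambda,z)
&\le\delta\big(\bar a(\lambda)'y-(\tau+\varepsilon)s(\lambda,z)\big)\\
&\le(1+\varepsilon)\delta\rho(\lambda,x).
\end{align*}
By Lemma \ref{lem feas}, $x\in\F(p)$ for some $p$ with $|p|\le(1+\varepsilon)\delta$. On the other hand,
\[
\dist(x,P)\ge u'x-v(u)=\delta u'y\ge\delta(\alpha-\varepsilon).
\]
As $\delta\downarrow0$ we have $x\to z$ and $|p|\to0$. Thus $\clm\F(0,z)\ge(\alpha-\varepsilon)/(1+\varepsilon)$, and we let $\varepsilon\downarrow0$.
\end{dem}

We can now prove the main result. In its upper limit, the value $z=\bar z$ is allowed.

\begin{theo}\label{theo main}
Let $T$ be arbitrary and assume \emph{(Q)}.
\begin{itemize}
\item[(i)] Whether or not $P$ is bounded,
\[
\Lipusc\F(0)=\sup_{z\in P}\clm\F(0,z)=\Phi.
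\]
In particular, \eqref{eq intro} holds for finite $T$.
\item[(ii)] If $\Phi<+\infty$ and $C(1+\Phi)|p|<1$, then
\[
\dist(x,P)\le\frac{\Phi\,|p|}{1-C(1+\Phi)|p|}\quad\text{for all }x\in\F(p).
\]
\item[(iii)] For every $\bar z\in P$,
\[
\clm\F(0,\bar z)=\limsup_{z\to\bar z,\ z\in P}\varphi(z).
\]
If $T$ is finite, then $\clm\F(0,\bar z)=\varphi(\bar z)$.
\end{itemize}
\end{theo}

\begin{dem}
Proposition \ref{prop upper} with $\kappa=\Phi$ gives (ii), and hence $\Lipusc\F(0)\le\Phi$. Proposition \ref{prop lower} gives $\Phi\le\sup_{z\in P}\clm\F(0,z)\le\Lipusc\F(0)$. Together with \eqref{eq theta finite}, this proves (i).

In the first formula of (iii), the inequality $\ge$ follows from Proposition \ref{prop lower} and the upper semicontinuity of $\clm\F(0,\cdot)$. Conversely, let $\kappa$ be a real number larger than the upper limit. A nearest point $z\in P$ to $x$ satisfies $\|z-\bar z\|\le2\|x-\bar z\|$, so $\varphi(z)\le\kappa$ when $x$ is close to $\bar z$. Proposition \ref{prop upper} then gives $\clm\F(0,\bar z)\le\kappa$.

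It remains to show that $\varphi$ is upper semicontinuous on $P$ when $T$ is finite. Let $z_k\to\bar z$ with $z_k\in P(u_k)$ and $\|u_k\|_*=1$. We may assume that $u_k\to u$. For large $k$ we have $T(z_k)\subset T(\bar z)$, so $u_k$ and $u$ belong to the convex cone generated by $\{\bar a_t\mid t\in T(\bar z)\}$. Thus $\bar z\in P(u_k)\cap P(u)$. By \eqref{eq Lambda} at $\bar z$, the sets $\Lambda(u_k)$ and $\Lambda(u)$ are described by one linear system, with right-hand sides $u_k$ and $u$. By Hoffman's lemma, each $\lambda\in\Lambda(u)$ is a limit of points $\lambda^k\in\Lambda(u_k)$. Therefore
\[
\limsup_k\theta(u_k,z_k)\le\lim_k\rho(\lambda^k,z_k)=\rho(\lambda,\bar z).
\]
The infimum of the right-hand side over $\Lambda(u)$ is $\theta(u,\bar z)\le\varphi(\bar z)$.
\end{dem}

\subsection{Unbounded feasible set}

By Theorem \ref{theo source}, full perturbations of an unbounded polyhedron almost always have an infinite modulus. Structured perturbations behave differently, and for independent rows we can say exactly when the modulus is finite. Define
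\[
P_t:=\{z\in P\mid\bar a_t'z=\bar b_t\},\qquad T_0:=\{t\in T\mid\rho_t\text{ is bounded on }P_t\}.
\]
If $U=-U$, then $\rho_t(x)=\max_{p\in U}|f_t-e_t'x|$. A nonempty polyhedron $G$ is the sum of a polytope and $0^+G$. Hence, in this symmetric case,
\begin{equation}\label{eq recession}
\rho_t\text{ is bounded on }G\iff e_t'r=0\text{ for all }r\in0^+G\text{ and }p\in U.
\end{equation}

\begin{theo}\label{theo finite}
Let $T$ be finite, and let $U=-U$ have independent rows. Then $\Lipusc\F(0)<+\infty$ if and only if
\[
P=\{x\in\R^n\mid\bar a_t'x\le\bar b_t,\ t\in T_0\}.
\]
\end{theo}

\begin{dem}
Call the right-hand side $\widetilde P$, so that $P\subset\widetilde P$. By Proposition \ref{prop Q}(b) and Theorem \ref{theo main}, the modulus is $\Phi$. By \eqref{eq monotone},
\begin{equation}\label{eq sandwich}
\max_t\lambda_t\rho_t(x)\le\rho(\lambda,x)\le\sum_t\lambda_t\rho_t(x).
\end{equation}

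Suppose that $P=\widetilde P$, and let $\|u\|_*=1$ and $z\in P(u)$. Then $u$ is a nonnegative combination of linearly independent vectors $\bar a_t$ with $t\in T_0\cap T(z)$. The coefficients form a multiplier $\lambda\in\Lambda(u)$, and $\|\lambda\|_1$ is bounded independently of $u$ and $z$. So are the numbers $\rho_t(z)$ for $t\in T_0\cap T(z)$. By \eqref{eq sandwich}, $\Phi<+\infty$.

Conversely, suppose that $\Phi<+\infty$. We first prove:
\begin{itemize}
\item[$(*)$] if $G:=P(u)\ne\emptyset$, there is $\nu\in\Lambda(u)$ such that $\rho_t$ is bounded on $G$ for all $t\in\supp\nu$.
\end{itemize}
Let $\nu^1,\dots,\nu^N$ be the vertices of the polyhedron $\Lambda(u)$. Its recession directions are nonnegative, so every $\lambda\in\Lambda(u)$ satisfies $\lambda\ge\nu^i/N$ for some $i$. Fix $z\in G$ and $r\in0^+G$. By \eqref{eq theta finite} and homogeneity, for each $k\in\mathbb N$ there is $\lambda^k\in\Lambda(u)$ with $\rho(\lambda^k,z+kr)\le\Phi\|u\|_*+1$. Some index $i$ satisfies $\lambda^k\ge\nu^i/N$ for infinitely many $k$. By \eqref{eq sandwich}, $\rho_t(z+kr)$ is bounded along these $k$ for each $t\in\supp\nu^i$. Hence $r$ belongs to the subspace
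\[
L_i:=\{y\in\R^n\mid e_t'y=0\text{ for all }p\in U\text{ and }t\in\supp\nu^i\}.
\]
So $L_1,\dots,L_N$ cover the convex cone $0^+G$. This cone has interior points in its linear hull, and therefore lies in a single $L_i$. By \eqref{eq recession}, $\nu=\nu^i$ satisfies $(*)$.

Next we show that $u'x\le v(u)$ for all $x\in\widetilde P$ whenever $P(u)\ne\emptyset$. We use downward induction on $\dim P(u)$. Take $\nu$ as in $(*)$ and let $t\in\supp\nu$. By \eqref{eq Lambda}, $P(u)\subset P_t$. In particular $P_t=P(\bar a_t)$ and $v(\bar a_t)=\bar b_t$. If $P_t=P(u)$, as must happen when $P(u)=P$, then $t\in T_0$. Otherwise $P(u)$ is a proper face of $P(\bar a_t)$, and the induction hypothesis applies to $\bar a_t$. In both cases $\bar a_t'x\le\bar b_t$ on $\widetilde P$. Summing with the weights $\nu_t$ gives $u'x\le\bar b(\nu)\le v(u)$ on $\widetilde P$, as claimed.

Finally, each $\bar a_t$ attains its maximum on the polyhedron $P$, and $v(\bar a_t)\le\bar b_t$. Taking $u=\bar a_t$ for all $t\in T$ gives $\widetilde P\subset P$.
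\end{dem}

\subsection{Bounded feasible set}

We now ask when the supremum in Theorem \ref{theo main}(i) can be restricted to extreme points. We call $U$ \emph{ordered} if there is a convex function $\beta:\R^n\to\R$ such that
\[
\beta(z)\le\beta(w)\ \Longrightarrow\ \rho(\lambda,z)\le\rho(\lambda,w)\text{ for every multiplier }\lambda.
\]
This holds whenever $\rho(\lambda,z)$ is a nonnegative function of $\lambda$ times a convex function of $z$. For $U_0$ we have $\rho(\lambda,z)=\|\lambda\|_1(\|z\|+1)$. If $T$ is finite and $|p|$ is an operator norm or the Frobenius norm of the matrix with rows $(e_t',f_t)$, then $\rho(\lambda,z)$ is a norm of $\lambda$ times a norm of $(-z,1)$. All these sets are therefore ordered, and they satisfy (Q) by Proposition \ref{prop Q}(a).

\begin{theo}\label{theo ordered}
Let $T$ be arbitrary and assume \emph{(Q)}. If $P$ is bounded and $U$ is ordered, then
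\begin{equation}\label{eq vertex}
\Lipusc\F(0)=\sup_{z\in\extr P}\clm\F(0,z).
\end{equation}
\end{theo}

\begin{dem}
Let $\|u\|_*=1$ and $z\in P(u)$. The function $\beta$ attains its maximum on the compact face $P(u)$ at an extreme point $w$ of that face, and $w\in\extr P$. The sets $\Lambda_\varepsilon(u)$ do not depend on the point chosen in $P(u)$. Hence $\theta(u,z)\le\theta(u,w)\le\clm\F(0,w)$, by Proposition \ref{prop lower}. Now apply Theorem \ref{theo main}(i).
\end{dem}

For the norm used in \cite{CCGP}, $|p|$ is the maximum of one fixed norm over the rows. If each row has its own norm, the ordering hypothesis is also necessary.

\begin{theo}\label{theo converse}
Let $n\ge2$ and $T=\{1,\dots,m\}$ with $m\ge n+3$. Let $|p|=\max_tN_t(e_t,f_t)$, where $N_1,\dots,N_m$ are norms on $\R^{n+1}$. The following statements are equivalent.
\begin{itemize}
\item[(i)] Formula \eqref{eq vertex} holds for every nominal system with nonempty bounded feasible set.
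\item[(ii)] There are no $i,j\in T$ and $z,w\in\R^n$ with $\rho_i(z)<\rho_i(w)$ and $\rho_j(z)>\rho_j(w)$.
\item[(iii)] $U$ is ordered.
\end{itemize}
\end{theo}

\begin{dem}
Here $\rho(\lambda,x)=\sum_t\lambda_t\rho_t(x)$, and $\rho_t(x)$ is the value at $(-x,1)$ of the norm dual to $N_t$. So each $\rho_t$ is positive, convex and Lipschitz continuous, with bounded sublevel sets. Condition (Q) holds for all nominal systems.

Under (ii), the function $\beta:=\sum_t\rho_t$ shows that $U$ is ordered. Indeed, if $\rho_j(z)>\rho_j(w)$ for some $j$, then $\rho_i(z)\ge\rho_i(w)$ for all $i$, and so $\beta(z)>\beta(w)$. Theorem \ref{theo ordered} shows that (iii) implies (i). It remains to prove that (i) fails when (ii) does. Suppose, after renumbering, that $\rho_1(z)<\rho_1(w)$ and $\rho_2(z)>\rho_2(w)$.

\emph{Step 1: there are $\alpha_1,\alpha_2>0$ such that $\{\rho_1\le\alpha_1\}\cup\{\rho_2\le\alpha_2\}$ is not convex.} Assume that all these unions are convex. We work in a two-dimensional affine plane $\Pi$ through $z$ and $w$. Let
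\begin{equation}\label{eq rectangle}
\rho_1(z)<\alpha_1<\rho_1(w),\qquad\rho_2(w)<\alpha_2<\rho_2(z),
\end{equation}
and put $K_i:=\{x\in\Pi\mid\rho_i(x)\le\alpha_i\}$. These are compact convex sets with nonempty interior in $\Pi$, and $z\in K_1\setminus K_2$, $w\in K_2\setminus K_1$. Their union is connected, so they intersect. The connected set $K_2$ thus meets both $K_1$ and its complement, and hence meets $\bd K_1$. It does not contain $\bd K_1$, since it would then contain $K_1=\conv\bd K_1$. As $\bd K_1$ is connected, it has a point where $\rho_2=\alpha_2$, and at that point $\rho_1=\alpha_1$.

So the image of the Lipschitz mapping $(\rho_1,\rho_2):\Pi\to\R^2$ contains the open rectangle \eqref{eq rectangle}. By Rademacher's theorem and the area formula, this mapping is differentiable with nonsingular derivative at some $y\in\Pi$. Choose a direction $h$ in $\Pi$ which the derivative sends to $(1,-1)$. Then
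\[
\rho_1(y-\eta h)=\rho_1(y)-\eta+o(\eta),\qquad\rho_2(y+\eta h)=\rho_2(y)-\eta+o(\eta).
\]
For small $\eta>0$ and $\alpha_i:=\rho_i(y)-\eta/2$, the union contains $y\pm\eta h$ but not $y$. This is a contradiction.

\emph{Step 2: construction of a system.} Take $\alpha_1,\alpha_2$ as in Step 1 and put $\gamma:=\min\{\rho_1/\alpha_1,\rho_2/\alpha_2\}$. There are points $y_1,y_2$ and a point $y_0$ between them such that $\gamma(y_0)>\max\{\gamma(y_1),\gamma(y_2)\}$. Choose a hyperplane $\{u'x=c\}$ through $y_1$ and $y_2$, with $\|u\|_*=1$. In it choose an $(n-1)$-simplex $G$ with vertices $y_1,\dots,y_n$, taking $y_3,\dots,y_n$ so close to $y_1$ that
\[
\bar\gamma:=\max_{1\le i\le n}\gamma(y_i)<\gamma(y_0).
\]
Let $q$ satisfy $\|q\|=u'q=1$, and let $P$ be the prism $G-[0,1]q$. It is defined by $u'x\le c$ and $n+1$ inequalities $g_j'x\le c_j$, $j=0,\dots,n$, where $g_0=-u$ and $g_j'q=0$ for $j\ge1$. For $M>0$ we represent it by the rows
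\[
\alpha_1u'x\le\alpha_1c,\qquad\alpha_2u'x\le\alpha_2c,\qquad Mg_j'x\le Mc_j\quad(j=0,\dots,n),
\]
followed by $m-n-3$ copies of $0'x\le1$.

We have $P(u)=G$, and only the first two rows are active on the relative interior of $G$. By \eqref{eq Lambda}, $\Lambda(u)$ consists of the multipliers supported in $\{1,2\}$ with $\alpha_1\lambda_1+\alpha_2\lambda_2=1$. Hence $\Lipusc\F(0)\ge\theta(u,y_0)=\gamma(y_0)$.

Now let $y\in\extr P$, and let $\|\tilde u\|_*=1$ with $y\in P(\tilde u)$. Exactly $n$ facets of the prism contain $y$, and their normals are linearly independent. Therefore $\tilde u=\xi u+\sum_j\xi_jg_j$, where the coefficients are nonnegative, vanish for the other facets, and are bounded independently of $\tilde u$ and $M$. If $y\notin G$, then $\xi=0$. If $y\in G$, then $\xi_0=0$, so $\xi=\tilde u'q\le1$, and $\gamma(y)\le\bar\gamma$. Give the weight $\xi/\alpha_i$ to a row $i\in\{1,2\}$ which attains $\gamma(y)$, and the weights $\xi_j/M$ to the rows $Mg_j'x\le Mc_j$. This multiplier belongs to $\Lambda(\tilde u)$, so $\theta(\tilde u,y)\le\bar\gamma+O(1/M)$ uniformly in $\tilde u$. By Theorem \ref{theo main}(iii), for large $M$,
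\[
\max_{y\in\extr P}\clm\F(0,y)\le\bar\gamma+O(1/M)<\gamma(y_0)\le\Lipusc\F(0).
\]
Thus (i) fails.
\end{dem}

\subsection{Semi-infinite systems under full perturbations}

For $U=U_0$ we can treat bounded and unbounded feasible sets together, with no condition on $T$ or on the coefficients. When $P(u)\ne\emptyset$, let
\[
\omega(u):=\sup_{\varepsilon>0}\ \inf_{\lambda\in\Lambda_\varepsilon(u)}\|\lambda\|_1.
\]

\begin{theo}\label{theo exposed}
Let $T$ be arbitrary and $U=U_0$. Then
\begin{equation}\label{eq full}
\Lipusc\F(0)=\sup\{(\|z\|+1)\,\omega(u)\mid\|u\|_*=1,\ z\in P(u)\}.
\end{equation}
If there is $u$ with $\|u\|_*=1$, $P(u)$ unbounded and $\omega(u)>0$, then the modulus is $+\infty$. In all other cases, and in particular when $P$ is bounded,
\[
\Lipusc\F(0)=\sup_{z\in\expo P}\clm\F(0,z).
\]
\end{theo}

\begin{dem}
Condition (Q) holds by Proposition \ref{prop Q}(a), and $\theta(u,z)=(\|z\|+1)\omega(u)$. So Theorem \ref{theo main} gives \eqref{eq full}, and with it the second assertion.

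For the last assertion, let $\|u\|_*=1$, $z\in P(u)$ and $\omega(u)>0$. Then $P(u)$ is compact, so it has an extreme point $w$ with $\|w\|\ge\|z\|$. The set $P(u)$ is the subdifferential at $u$ of the closed convex function $v$. As it is nonempty and bounded, $u$ is interior to the domain of $v$ \cite[Theorem 23.4]{Ro70}, and $v$ is continuous at $u$. By \cite[Theorem 25.6]{Ro70}, $P(u)$ is then the convex hull of the compact set of all limits of gradients $\nabla v(u_k)$ with $u_k\to u$. The extreme point $w$ must be one of these limits. So there are $u_k\to u$ and $w_k\to w$ with $P(u_k)=\{w_k\}$. After normalization, $\|u_k\|_*=1$.

Given $\varepsilon>0$, the continuity of $v$ yields $\Lambda_{\varepsilon/2}(u_k)\subset\Lambda_\varepsilon(u)$ for large $k$. Hence $\liminf_k\omega(u_k)\ge\omega(u)$. Each $w_k$ is exposed, so Proposition \ref{prop lower} gives
\[
\sup_{y\in\expo P}\clm\F(0,y)\ge\liminf_k\,(\|w_k\|+1)\,\omega(u_k)\ge(\|z\|+1)\,\omega(u).
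\]
The conclusion follows from \eqref{eq full}.
\end{dem}

\begin{rem}
\upshape Theorem \ref{theo source} is contained in the case of finite $T$. The exposed points are then the vertices, and $\omega(u)>0$ whenever $u\ne0$ and $P(u)\ne\emptyset$. If $n\ge2$ and $P\ne\R^n$ is unbounded, then $\bd P$ is unbounded, and so is one of the finitely many faces $P(u)$, $u\ne0$, which cover it.
\end{rem}

\section{Conclusions, illustrations and further research}

Under (Q), the modulus is always the supremum of the calmness moduli, and both can be computed from the nominal system. The other features of Theorem \ref{theo source} depend on $U$ and on the finiteness of $T$. In the examples below $\R^n$ has the Euclidean norm. In the first one, the vertices give no information about the modulus.

\begin{exa}
\upshape Consider
\[
(1+p_1)x_1+x_2\le1,\qquad x_1+(1+p_2)x_2\le1,\qquad x_1\ge0,\qquad x_2\ge0,
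\]
with $|p|=\max\{|p_1|,|p_2|\}$. The rows are independent and $\rho(\lambda,z)=\lambda_1|z_1|+\lambda_2|z_2|$. On the side $z_1+z_2=1$ of the triangle $P$ we get $\varphi(z)=\min\{z_1,z_2\}/\sqrt2$, and $\varphi=0$ elsewhere. So the calmness modulus is zero at all three vertices, whereas $\Lipusc\F(0)=1/(2\sqrt2)$.
\end{exa}

Even for a finite system, a finite modulus need not be attained at any feasible point.

\begin{exa}
\upshape Consider $p_1x_1+x_2\le0$, $x_2\le p_2$, with $|p|=(p_1^2+p_2^2)^{1/2}$. Here $P$ is a half-plane and $T_0=\{2\}$, so the modulus is finite by Theorem \ref{theo finite}. At $z=(z_1,0)'$,
\[
\clm\F(0,z)=\min_{\lambda\ge0,\ \lambda_1+\lambda_2=1}\big(\lambda_1^2z_1^2+\lambda_2^2\big)^{1/2}=\frac{|z_1|}{\sqrt{1+z_1^2}}.
\]
Hence $\Lipusc\F(0)=1$, and every calmness modulus is smaller.
\end{exa}

The second part of Theorem \ref{theo source} is false for infinite systems.

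\begin{exa}
\upshape Let $U=U_0$ and $T=\R$. Put $z_t:=(t,t^2)'$, $u_t:=(2t,-1)'/\sqrt{1+4t^2}$, $\bar a_t:=(\|z_t\|+1)u_t$ and $\bar b_t:=\bar a_t'z_t$. Then $P=\{x\mid x_2\ge x_1^2\}$ is unbounded. The unit vectors $u$ with $P(u)\ne\emptyset$ are the $u_t$. Since $P(u_t)=\{z_t\}$ and $\omega(u_t)\le1/(\|z_t\|+1)$, formula \eqref{eq full} gives $\Lipusc\F(0)\le1$. The point $(0,-r)'$ is at distance $r$ from $P$, and its largest constraint violation is
\[
\sup_t\frac{(\|z_t\|+1)(r-t^2)}{\sqrt{1+4t^2}}=r+o(r)\quad\text{as }r\downarrow0.
\]
Therefore $\Lipusc\F(0)=1$.
\end{exa}

Finally, each equality in Theorem \ref{theo main}(i) can fail without (Q), even for a finite system with one scalar parameter $p$.

\begin{exa}\label{exa Q}
\upshape (a) Consider $x_2\le px_1$, $0\le p(x_2-1)$, $x_1\ge0$, so that $P=\{x_1\ge0,\ x_2\le0\}$. If $x\in\F(p)\setminus P$, then $x_2>0$, hence $p>0$, and hence $x_2\ge1$. So all calmness moduli are zero. However, $(1/p,1)'\in\F(p)$ for every $p>0$, and thus $\Lipusc\F(0)=+\infty$.

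(b) In $\R$, consider $x\le p$, $px\le0$. Then $\F(p)\subset P=\left]-\infty,0\right]$ for all $p$, so all the moduli vanish. However, every $\lambda\in\Lambda(1)$ has $\rho(\lambda,0)=\lambda_1=1$, so $\Phi=1$.
\end{exa}

We leave three questions open. The first is to compute the modulus when (Q) fails, as in Example \ref{exa Q}. The second is to extend Theorem \ref{theo converse} to norms which couple the rows. The third is to find a counterpart of \eqref{eq intro} for the optimal set mapping of a linear program under structured perturbations.

\begin{thebibliography}{99}

\bibitem{Cam26} J. Camacho, \emph{Bridging local and semilocal stability: A topological approach}, arXiv:2603.10542, 2026.

\bibitem{CCGP} J. Camacho, M.J. C\'anovas, H. Gfrerer, J. Parra, \emph{Lipschitz upper semicontinuity of linear inequality systems under full perturbations}, arXiv:2505.02575, 2025.

\bibitem{CCP} J. Camacho, M.J. C\'anovas, J. Parra, \emph{From calmness to Hoffman constants for linear semi-infinite inequality systems}, SIAM J. Optim. 32 (2022); arXiv:2107.10000.

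\bibitem{CLPT14} M.J. C\'anovas, M.A. L\'opez, J. Parra, F.J. Toledo, \emph{Calmness of the feasible set mapping for linear inequality systems}, Set-Valued Var. Anal. 22 (2014), 375--389.

\bibitem{Fan57} K. Fan, \emph{Existence theorems and extreme solutions for inequalities concerning convex functions or linear transformations}, Math. Z. 68 (1957), 205--216.

\bibitem{Hladik} M. Hlad\'ik, \emph{Linear programming sensitivity measured by the optimal value worst-case analysis}, Optim. Methods Softw. 39 (2024), 1168--1184.

\bibitem{Hof52} A.J. Hoffman, \emph{On approximate solutions of systems of linear inequalities}, J. Res. Nat. Bur. Standards 49 (1952), 263--265.

\bibitem{LMY18} M.H. Li, K.W. Meng, X.Q. Yang, \emph{On error bound moduli for locally Lipschitz and regular functions}, Math. Program. 171 (2018), 463--487.

\bibitem{Mills} H.D. Mills, \emph{Marginal values of matrix games and linear programs}, in: Linear Inequalities and Related Systems, Princeton University Press, 1956, 183--193.

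\bibitem{OP64} W. Oettli, W. Prager, \emph{Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides}, Numer. Math. 6 (1964), 405--409.

\bibitem{Rob81} S.M. Robinson, \emph{Some continuity properties of polyhedral multifunctions}, Math. Programming Stud. 14 (1981), 206--214.

\bibitem{Ro70} R.T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.

\bibitem{Williams} A.C. Williams, \emph{Marginal values in linear programming}, J. Soc. Indust. Appl. Math. 11 (1963), 82--94.

\bibitem{ZN07} X.Y. Zheng, K.F. Ng, \emph{Metric subregularity and constraint qualifications for convex generalized equations in Banach spaces}, SIAM J. Optim. 18 (2007), 437--460.

\end{thebibliography}

\end{document}
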